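# The Oracle Complexity of Variational Inequalities with a Given Linear Operator

Claude

*Autonomous unpublished manuscript*

Let $A$ be a real square matrix of norm at most one, and let $k$ be the number of negative eigenvalues of $A+A^{T}$. We count the proximal queries needed to solve, within $\varepsilon$, the inequality $\langle Ay,y-x\rangle\le h(x)-h(y)$, $x\in X$, where $h$ is an unknown lower semi-continuous convex function on an unknown compact convex subset $X$ of the Euclidean unit ball. For symmetric $A$, $O(\varepsilon^{-2})$ queries suffice. For every nonsymmetric $A$, the number required by the best randomized algorithm is shown to grow, as $\varepsilon\to0$, with an exponent between $k/4-6$ and $k/2+1$. Both ends are attained up to an additive constant. These results follow from non-asymptotic bounds with absolute constants. For quasi-variational inequalities whose constraint set moves along a line, a similar lower bound is proved for symmetric matrices.

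## 1. INTRODUCTION

In what follows $\mathbb R^n$ carries the Euclidean inner product, $B$ is its closed unit ball, $A$ is a real $n\times n$ matrix with operator norm $\|A\|\le1$, and $0<\varepsilon\le1$. The letter $C$ denotes absolute constants, not always the same. Let $X\subset B$ be nonempty, compact and convex, and let $h:X\to\mathbb R$ be lower semi-continuous and convex. For $y\in X$ put

$$\gamma(y):=\sup_{x\in X}\,[\langle Ay,y-x\rangle+h(y)-h(x)]\ \ge0 .$$

Then $y$ solves the variational inequality for $(A,X,h)$ if $\gamma(y)=0$. We call $y$ an *$\varepsilon$-solution* if $\gamma(y)\le\varepsilon$.

Ding and Tan [5, Theorems 3 and 4] gave two conditions on an operator under which such an inequality is solvable for every $h$. One is of monotone type, and the other rests on continuity and compactness alone. We ask how much harder the solution is to find in the second case, and which property of the operator decides this.

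An algorithm knows $A$ and $\varepsilon$ and may compute without restriction, but it learns about $(X,h)$ only through *proximal queries*. Such a query is a pair $(u,\tau)\in\mathbb R^n\times(0,\infty)$. The answer is the minimizer $p=\operatorname{prox}_{\tau h}(u)$ of $h(x)+|x-u|^2/2\tau$ on $X$, together with $h(p)$. Let $Q(A,\varepsilon)$ be the least $q$ such that some randomized algorithm with at most $q$ queries finds an $\varepsilon$-solution with probability at least $2/3$ for every $(X,h)$. Since $X$ may be any singleton, $Q\ge1$.

Write $A=A_s+W$ with $A_s$ symmetric and $W$ skew. Let $\kappa=\|W\|$, let $2r$ be the rank of $W$, and let $-\lambda_1\le\dots\le-\lambda_k$ be the negative eigenvalues of $A_s$. Put $\lambda_i=0$ for $i>k$, and

$$V(\delta):=\prod_{\lambda_i>\delta}(\lambda_i/\delta)^{1/2}.$$

Our main result is that, for every $A$ with $\kappa>0$,

$$C^{-1}\delta^{6}\max\{V(\delta)^{1/2},\ \delta^{r/2}V(\delta)\}\ \le\ Q(A,\varepsilon)\ \le\ C\varepsilon^{-1}V(\varepsilon/72), \tag{1}$$

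provided that $\delta:=C_1\varepsilon/\kappa^2\le1$, where $C_1$ is an absolute constant. For $\kappa=0$, in contrast, $Q\le C\varepsilon^{-2}$. Thus any asymmetry, even of rank two, forces a search at small $\varepsilon$ whose cost is exponential in the number of non-monotone directions. In particular, a class of matrices admits a query bound polynomial in $n$ and $1/\varepsilon$ if and only if $k$ is bounded on its nonsymmetric members.

We first prove a lower bound for gradient fields perturbed by one plane rotation. From it we derive (1), and we show that neither exponent of $V$ can be improved. Finally we show that symmetric matrices lose their advantage for quasi-variational inequalities.

## 2. PRELIMINARIES

We shall use three known results. The first is the finite-dimensional, single-valued case of [5, Theorem 4].

**THEOREM A.** *For every $(X,h)$ as above there is $y^*\in X$ with $\gamma(y^*)=0$.*

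**THEOREM B** (Lovász local lemma [2, Chap. 5]). *Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $N-1$ of the others. If $epN\le1$, then with positive probability none of them occurs.*

**THEOREM C** (Blaschke–Santaló inequality [15]). *If $K=-K$ is a convex body in $\mathbb R^n$ with polar $K^\circ$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(\operatorname{vol}B)^2$.*

Since $X\subset B$, the answer $p$ to the query $(-\tau v,\tau)$ satisfies

$$\langle v,p\rangle+h(p)\le\min_{x\in X}\,[\langle v,x\rangle+h(x)]+\frac1{2\tau}. \tag{2}$$

Let $P$ be the negative part of $A_s$, so that $P$ and $A_s+P$ are positive semidefinite, and write $|v|_P^2=\langle Pv,v\rangle$. The next lemma applies the extragradient method, with the analysis of Nemirovski [13].

**LEMMA 1.** *Let $c\in\mathbb R^n$, $0<\eta\le1$, and $F_c(y)=\gamma(y)+|y-c|_P^2$. With at most $C/\eta$ queries one can find $\bar y\in X$ and a number $g$ such that $F_c(\bar y)\le g\le\inf_XF_c+\eta$.*

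*Proof.* The quadratic function $f(y)=\langle Ay,y\rangle+|y-c|_P^2$ is convex, and $F_c(y)=\sup_{x\in X}L(y,x)$, where

$$L(y,x)=f(y)-\langle Ay,x\rangle+h(y)-h(x).$$

The map $G(y,x)=(\nabla f(y)-A^Tx,\ Ay)$ is $3$-Lipschitz. Put $H(y,x)=h(y)+h(x)$, $z_0=0$, and

$$u_j=(y_j,x_j)=\operatorname{prox}_{H/3}(z_j-\tfrac13Gz_j),\qquad z_{j+1}=\operatorname{prox}_{H/3}(z_j-\tfrac13Gu_j).$$

Each step takes four queries. Test the optimality condition for $u_j$ at $z_{j+1}$, and that for $z_{j+1}$ at $z=(y,x)\in X\times X$. Adding the two inequalities and using the Lipschitz bound gives

$$\langle Gu_j,u_j-z\rangle+H(u_j)-H(z)\le\tfrac32(|z_j-z|^2-|z_{j+1}-z|^2).$$

The left side is at least $L(y_j,x)-L(y,x_j)$. Hence the mean $\bar y$ of $y_0,\dots,y_{N-1}$ satisfies

$$F_c(\bar y)\le g_0:=\sup_{x\in X}\frac1N\sum_{j<N}L(y_j,x)\le\inf_XF_c+\frac3N.$$

By (2) with $v=A\bar y$, one further query yields $g$ with $g_0\le g\le g_0+1/N$. Take $N=\lceil4/\eta\rceil$. ∎

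Let $G$ be a directed graph with a distinguished vertex $o$. A *line* in $G$ is a vertex-disjoint union of a nontrivial directed path starting at $o$ and some directed cycles. The last vertex of the path is the *end*. A *vertex query* returns the edges of the line at a given vertex.

The following lemma is close to a result of Göös and Rubinstein [10], who also use a butterfly network with replicated nodes. We give a direct proof by a pairing argument of the kind used by Aaronson [1].

**LEMMA 2.** *For every $\ell\ge10$ there is a directed graph $G_\ell$ with at most $\ell^22^\ell$ vertices, total degrees at most $5\ell$, and no directed cycles of length one or two, having the following property. Any randomized algorithm that finds the end of every line with probability at least $2/3$ needs at least $2^\ell/(40\ell)$ vertex queries.*

*Proof.* Consider the nodes $(j,x)$, with $j$ an integer modulo $\ell$ and $x\in\{0,1\}^\ell$. For $1\le j\le\ell$, join $(j-1,x)$ to $(j,x')$ if $x$ and $x'$ agree outside coordinate $j$. The *route* from $x$ to $x'$ consists of the nodes $(j,x'_1\cdots x'_jx_{j+1}\cdots x_\ell)$, $0\le j\le\ell$. To obtain $G_\ell$, replace each node with $j\ne0$ by $\ell$ copies, join all copies of joined nodes, and add a vertex $o$ with one edge to $(0,\mathbf 0)$.

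For a permutation $\pi$ of $\{0,1\}^\ell$, put $e=\pi^{-1}(\mathbf 0)$ and take the routes from $x$ to $\pi(x)$ for all $x\ne e$. Call $\pi$ *good* if no node lies on more than $\ell$ of these routes. For uniformly random $\pi$, a node with $0<j<\ell$ lies on $\ell$ or more of them with probability at most $\binom{2^j}{\ell}2^{-j\ell}\le1/\ell!$. Hence $\pi$ is good with probability at least $1-\ell2^\ell/\ell!\ge0.99$.

For good $\pi$, let the routes through a node use its copies in the lexicographic order of their starting points. Together with the edge at $o$, this gives a line with end $(0,e)$. Let a *node query* return the list of routes through a node. A vertex query is answered by five node queries, at the node and its neighbors. Thus an algorithm with $q$ vertex queries yields, once its random choices are suitably fixed, a deterministic algorithm with at most $5q$ node queries which finds $e$ with probability at least $0.66$ for uniform $\pi$.

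Choose $e'\ne e$ uniformly, and obtain $\pi'$ from $\pi$ by exchanging the values at $e$ and $e'$. The map $(\pi,e')\mapsto(\pi',e)$ is an involution, so it preserves the distribution. The two systems of routes differ only in that the route from $e'$ to $\pi(e')$ is replaced by the route from $e$ to $\pi'(e)$.

The run on $\pi$ does not depend on $e'$. It therefore queries a node of the first of these two routes with probability at most $p:=0.01+5q\ell/(2^\ell-1)$. By symmetry, the run on $\pi'$ queries a node of the second with probability at most $p$. If neither happens, the two runs coincide and at most one is correct. Therefore $2(0.66)\le1+2p$, whence $q\ge0.03(2^\ell-1)/\ell\ge2^\ell/(40\ell)$. ∎

For $a_1\ge\dots\ge a_m\ge8$, let $E=\{v\in\mathbb R^m:\sum v_i^2/a_i^2\le1\}$.

**LEMMA 3.** *Let a graph have at most $M$ vertices and degrees at most $d$, where $d\ge1$ and*

$$1100\,Md^2\le a_1^{-2}\prod_{i=1}^m(a_i/4).$$

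*Then its vertices $u$ can be placed at points $p_u\in E$ so that, with edges drawn as segments, each half-edge $[p_u,(p_u+p_v)/2]$ has distance at least $1$ from every edge not containing $u$ and from every vertex other than $u$.*

*Proof.* Choose the $p_u$ independently and uniformly in $E$. Consider the event that a given half-edge at $u$ is too close to a given segment $[p_{u'},p_{v'}]$, where $u\notin\{u',v'\}$ and possibly $u'=v'$. It says that

$$|sp_u+(1-s)p_v-tp_{u'}-(1-t)p_{v'}|<1$$

for some $s\in[\frac12,1]$ and $t\in[0,1]$. Rounding $s$ and $t$ to grids of spacing at most $1/(2a_1)$, each with at most $4a_1$ points, leaves the left side below $2$. When $s$, $t$ and the other vertices are fixed, this confines $p_u$ to a ball of radius $4$. So the event has probability at most $16a_1^2\prod(4/a_i)$.

Each event involves at most four vertices, and each vertex is involved in at most $6Md^2$ events. Theorem B applies with $N=24Md^2$. ∎

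## 3. A GRADIENT FIELD WITH ONE ROTATION

For a vector field $G$ on a compact convex set $D$ and for $x\in D$, put

$$\Gamma(G;x):=\max\{\langle G(x),x-x'\rangle:\ x'\in D,\ |x'-x|\le1\}.$$

Let $\Omega x=(-x_2,x_1,0,\dots,0)$. All our lower bounds are derived from the following theorem.

**THEOREM 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $E$ be as above and $D=[0,1]^4\times E$. Suppose that a randomized algorithm, for every $C^2$ function $\Psi$ whose gradient and Hessian have norm at most $C_0$ on $D$,*

(a) *makes at most $q$ queries, each of which names a point $x_0\in D$ and receives the restriction of $\Psi$ to $\{x\in D:|x-x_0|<1/8\}$;*

(b) *with probability at least $2/3$ outputs $x\in D$ with $\Gamma(\nabla\Psi+\Omega;x)<1/C_0$.*

*Then $q+1\ge C_0^{-1}a_1^{-3}\prod_{i=1}^m(a_i/8)$.*

The idea is to deform a function whose critical points carry signs, so that all signs are positive at first and negative at last. At each site of a hidden line we create two pairs of critical points. One pair is passed on to the next site, and the pairs are then cancelled in their new combinations. The pair left over at the first site is used to reverse the sign of the original minimum. Only near the end of the line can a critical point have sign zero, and the rotation $\Omega$ ensures that there are no solutions elsewhere. The regrouping is a finite form of the Eilenberg–Mazur swindle.

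*Proof.* Write $x=(z,s,y)$ and $y=(t,w)$, with $z,s,t\in[0,1]$ and $w\in Y:=[0,1]\times E$. Put $R=a_1^{-2}\prod(a_i/4)$, and let $\ell\ge10$ be the largest integer with $27500\,\ell^42^\ell\le R$. If there is no such integer, the conclusion holds trivially for large $C_0$. Draw $G_\ell$ in $E$ by Lemma 3. We shall attach a function $\Psi$ to each line in $G_\ell$.

*Step 1. The sites.* Replace each edge $(u,v)$ of the line by the polygonal path in $Y$

$$(0,p_u)\to(0,\bar p)\to(1,\bar p)\to(1,p_v)\to(0,p_v),\qquad\bar p=(p_u+p_v)/2 .$$

All sides have length at least $1$, and consecutive sides are perpendicular.

Non-consecutive sides are at distance at least $1$. For sides coming from one edge, or from two disjoint edges, this follows from Lemma 3 or from the difference in the first coordinate. Consider two edges $(u,v)$ and $(v,u')$; here $u'\ne u$. Lemma 3, applied to the half-edges at $u$ and at $u'$, leaves only the third and fourth sides of the first edge to be compared with the first side of the second. The third differs from it by $1$ in the first coordinate, and the fourth is consecutive to it.

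Divide each side into equal steps of length between $1$ and $2$, and call the endpoints of the steps *sites*. Distinct sites are at least $1$ apart. Let $c_o$ and $c_*$ be the first and last sites of the path. For $c\ne c_*$ let $c^+$ be the next site, so that $c\mapsto c^+$ is a bijection onto the sites other than $c_o$. For each $z\in[0,1]$, the points $c(z)=(1-z)c+zc^+$ are at least $1/\sqrt2$ apart. Indeed, two such points on consecutive sides lie at distances at least $1-z$ and $z$ from a right-angled corner, and all other pairs are at least $1$ apart.

*Step 2. Functions of one variable.* Put $\zeta(t)=(t-\frac14)(t-\frac34)$. Call a pair $(\psi,\xi)$ of smooth functions on $[0,1]$ *admissible* if $\psi\le0$, $\xi\ge\zeta$, and $\psi'(t)\ne-1$ whenever $\xi(t)=0$. The zeros of $\xi$ then lie in $[\frac14,\frac34]$.

Fix smooth nonpositive functions $\alpha,\beta,\psi^*$, with compact supports in $(0,\frac12)$, $(\frac12,1)$, $(0,1)$ respectively, such that

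$$\alpha'(\tfrac14)<-1,\qquad\beta'(\tfrac34)<-1,\qquad(\psi^*)'<-1\ \text{ on }[\tfrac14,\tfrac34].$$

The pairs $(\alpha,\zeta)$ and $(\beta,\zeta)$ are admissible. So is every pair on the three segments

$$(0,1)\to(\psi^*,1)\to(\psi^*,\zeta)\to(\alpha+\beta,\zeta).$$

Parametrize this path smoothly as $(\psi_z,\xi_z)$, $0\le z\le1$, pausing at the corners.

*Step 3. The deformation.* Put $\chi(\rho)=\max\{0,1-16\rho\}^3$ and $b_c(w)=\chi(|w-c|^2)$. Thus $b_c$ is of class $C^2$ and vanishes for $|w-c|\ge\frac14$. Let $\nu$ be a fixed smooth function of $|w-c_o|^2$ with values in $[0,1]$, equal to $1$ for $|w-c_o|\le\frac14$ and to $0$ for $|w-c_o|\ge\frac12$.

We deform a pair of functions $(\phi,g)$ of $y=(t,w)$ in six stages. In each stage $z$ runs from $0$ to $1$, and the sums are over sites.

| Stage | $\phi-t$ | $g$ |
|---|---|---|
| 1 | $\psi_z\sum_cb_c$ | $\xi_z$ |
| 2 | $(\alpha+\beta)\sum_cb_c-z\beta\,b_{c_*}$ | $\zeta$ |
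| 3 | $\alpha\sum_cb_c+\beta\sum_{c\ne c_*}b_{c(z)}$ | $\zeta$ |
| 4 | $\alpha\,b_{c_o}+\psi_{1-z}\sum_{c\ne c_o}b_c$ | $\nu\zeta+(1-\nu)\xi_{1-z}$ |
| 5 | $[(1-z)\alpha+z(\zeta-t-1)]\,b_{c_o}$ | $\nu\zeta+1-\nu$ |
| 6 | $(\zeta-t-1)\,b_{c_o}$ | $(1-z)(\nu\zeta+1-\nu)-z$ |

Each stage begins where the preceding one ends. Initially $g\equiv1$, and finally $g\equiv-1$.

We claim that there is an absolute $\sigma\in(0,1)$ such that, in stages 1–4,

$$\max\{\Gamma(\nabla\phi;y),\,|g(y)|\}\ge2\sigma\qquad\text{if }|w-c_*|\ge\tfrac14, \tag{3}$$

where $\Gamma$ refers to the set $[0,1]\times Y$. The bumps in each sum have disjoint supports, and so have $\alpha$ and $\beta$. Hence at any such point one of two cases occurs.

In the first case $\nabla\phi=(1,0)$. Then $\Gamma\ge t$ and $g\ge\zeta(t)$, so the maximum is at least $\zeta(\frac18)>0$.

In the second case $\nabla\phi$ agrees with the gradient of $t+\psi(t)b_c(w)$ for one $c\in Y$ with $\rho:=|w-c|^2\le\frac1{16}$, and $g=\xi(t)$, where $(\psi,\xi)$ is one of the admissible pairs listed in Step 2. Put $p=1+\chi(\rho)\psi'(t)$. Moving $t$ to $0$ or to $1$, or moving $w$ to $c$, shows that the maximum in (3) is at least

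$$\max\{tp,\ (t-1)p,\ 2\rho\chi'(\rho)\psi(t),\ |\xi(t)|\}. \tag{4}$$

Suppose that (4) is zero. Then $\xi(t)=0$, so $0<t<1$ and $p=0$. Thus $\chi(\rho)>0$ and $\psi'(t)\ne0$, which imply $\chi'(\rho)<0$ and $\psi(t)<0$. It follows that $\rho=0$ and $\psi'(t)=-1$, contrary to admissibility. So (4) is positive. It depends continuously on $t$, $\rho$ and the parameter of the pair, and these range over a fixed compact set. This proves (3).

Now put $\hat\phi=\phi+\sigma(1+|w-c_o|^2)^{1/2}$. We claim that, for an absolute $\sigma_1\in(0,1)$ and in all six stages,

$$\max\{\Gamma(\nabla\hat\phi;y),\,|g(y)|\}\ge\sigma_1\qquad\text{if }|w-c_*|\ge\tfrac14. \tag{5}$$

In stages 1–4 this follows from (3), because the added term has gradient of norm at most $\sigma$.

In stages 5 and 6 the coefficient of $b_{c_o}$ is nonpositive. With $d=|w-c_o|$, moving $w$ toward $c_o$ therefore gives

$$\Gamma\ge\sigma\,d\min\{d,1\}(1+d^2)^{-1/2}.$$

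This settles the case $d\ge\frac14$. For $d\le\frac14$ we have $\nu=1$. By compactness in $(z,t,d)$, it remains to check that $\max\{tp,(t-1)p\}>0$ when $d=0$ and $g=0$, where $p=\partial_t\phi$. In stage 5 we then have $t\in\{\frac14,\frac34\}$ and $p=(1-z)(1+\alpha')+z\zeta'$, which is negative at $\frac14$ and positive at $\frac34$. In stage 6 we have $\zeta(t)\ge0$, so $|t-\frac12|\ge\frac14$, and $p=2t-1$. This proves (5).

*Step 4. The function $\Psi$.* Run the six stages in succession as one family $(\hat\phi_z,g_z)$, $0\le z\le1$. Use a fixed smooth parametrization which pauses at the junctions and has $g_z\equiv1$ for $z\le\frac1{10}$ and $g_z\equiv-1$ for $z\ge\frac9{10}$. Since the bumps in each sum are disjoint and $|c^+-c|\le2$, the gradients and Hessians of $\hat\phi$ and $g$ in $(z,y)$ are bounded by an absolute constant $L\ge1$. Put $\eta_0=\sigma_1/(2L)$ and

$$\Psi_0=\hat\phi_z(y)-\eta_0(2s-1)g_z(y),\qquad G=\nabla\Psi_0-6L(2s-1)e_1,$$

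where $e_1$ is the unit vector in the direction of $z$.

Let $|w-c_*|\ge\frac14$. By (5), one of the following holds.

(i) $\Gamma(\nabla\hat\phi_z;y)\ge\sigma_1$. Moving only $y$ gives $\Gamma(G;x)\ge\sigma_1-\eta_0L=\sigma_1/2$.

(ii) $g_z(y)\ge\sigma_1$. Then $z<\frac9{10}$. If $s\le\frac34$, moving $s$ to $1$ gives $\Gamma(G;x)\ge\eta_0\sigma_1/2$. If $s>\frac34$, the first component of $G$ is at most $2L-3L$, and moving $z$ to $1$ gives $\Gamma(G;x)\ge L/10$.

(iii) $g_z(y)\le-\sigma_1$. The bounds in (ii) hold again, with $s$ or $z$ moved to $0$.

For $\Psi=\Psi_0/(6L)+z-sz$ we have $\nabla\Psi+\Omega=G/(6L)$. So, for a large absolute $C_0$, the function $\Psi$ satisfies the required derivative bounds, and every point with $\Gamma(\nabla\Psi+\Omega;x)<1/C_0$ has $|w-c_*|<\frac14$. Such a point identifies the end of the line.

*Step 5. Counting queries.* The answer to a query at $x_0$ depends only on those edges of the line which pass within $3/8$ of the $E$-component of $x_0$. By Lemma 3, any two edges of $G_\ell$ which pass so close have a common vertex. If $(u,v)$ is one of them, the vertex queries at $u$ and $v$ therefore determine the answer. Lemma 2 and the choice of $\ell$ give

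$$q\ge\frac{2^\ell}{80\ell}\ge\frac{R}{C\ell^5}.$$

Finally $\ell\le m\log_2a_1$, so $\ell^5\le C2^ma_1$. The conclusion follows. ∎

With all $a_i=16$, Theorem 1 requires at least $2^m/C-1$ queries at constant accuracy on a set of bounded diameter. Without $\Omega$, projected gradient descent reaches that accuracy in a number of steps independent of $m$.

Hiding a path in a vector field goes back to Hirsch, Papadimitriou and Vavasis [11]; see Chen and Teng [3] for randomized algorithms and Rubinstein [14] for the Euclidean norm. In those results the unknown field is a general Lipschitz map. Fearnley, Goldberg, Hollender and Savani [7] encode paths in a pure gradient field, where descent remains available. Daskalakis, Skoulakis and Zampetakis [4] obtain exponential bounds for min-max problems with coupled constraints. In Theorem 1 the non-gradient part of the field is known, linear, and of rank two.

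## 4. VARIATIONAL INEQUALITIES

We now transfer Theorem 1 to an arbitrary nonsymmetric matrix.

**THEOREM 2.** *There is an absolute constant $C_1$ such that, if $\kappa>0$ and $\delta:=C_1\varepsilon/\kappa^2\le1$, then*

$$Q(A,\varepsilon)\ge C^{-1}\delta^6\max\{V(\delta)^{1/2},\ \delta^{r/2}V(\delta)\}.$$

*Proof.* Put

$$\eta=\frac1{40(C_0+2)},\qquad C_1=257\,(2C_0/\eta)^2,\qquad\Lambda=\frac\delta{256}.$$

*Step 1. A subspace on which $A$ is symmetric and negative.* Choose a unit vector $v_1$ with $|Wv_1|=\kappa$, and let $v_2=Wv_1/\kappa$, which is orthogonal to $v_1$. Let $F_i$ be the span of eigenvectors of $A_s$ for $-\lambda_1,\dots,-\lambda_i$, taken from a fixed orthonormal eigenbasis. Put

$$i(j)=j+\min\{j-1,r\}+4,$$

and let $N$ be the number of $j\ge1$ with $\lambda_{i(j)}>\delta$.

For $j\le N$ choose successively a unit vector $u_j\in F_{i(j)}$ orthogonal to

$$A_sv_1,\ A_sv_2,\ Wv_1,\ Wv_2,\qquad u_l,\ Wu_l\quad(l<j).$$

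This is possible. The form $\langle W\cdot,\cdot\rangle$ has rank $2r$ and vanishes on the span of the earlier $u_l$, so the vectors $Wu_l$ span at most $\min\{j-1,r\}$ dimensions. There are thus at most $i(j)-1$ independent conditions.

On the span of $u_1,\dots,u_N$, diagonalize the form $-\langle A_s\cdot,\cdot\rangle$ in an orthonormal basis $f_1,\dots,f_N$, with eigenvalues $\mu_1\ge\dots\ge\mu_N$. The min-max principle gives $1\ge\mu_j\ge\lambda_{i(j)}>\delta$.

*Step 2. The instance.* Suppose for now that $N\ge5$. Take $m=N-4$ and $a_i=8(\mu_{i+4}/\delta)^{1/2}$ in Theorem 1, and define

$$Ux=\sum_{j=1}^N(\Lambda/\mu_j)^{1/2}x_jf_j+(\eta\Lambda)^{1/2}(x_1v_1+x_2v_2).$$

For $x\in D$, the terms with $j>4$ together have norm at most $\frac12$, those with $j\le4$ at most $\frac18$, and the last term at most $\frac18$. Hence $X:=U(D)\subset B$. By the orthogonality conditions,

$$U^TAU=\Lambda(-M+\eta\kappa\,\Omega),$$

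where $M$ is symmetric and $\|M-I\|\le\eta$. In particular $U$ is injective. For $\Psi$ as in Theorem 1, put

$$h(Ux)=\Lambda\tilde h(x),\qquad\tilde h(x)=\tfrac12\langle Mx,x\rangle+\eta\kappa\Psi(x).$$

The Hessian of $\tilde h$ lies between $\frac12I$ and $2I$, so $h$ is convex. Moreover

$$(-M+\eta\kappa\Omega)x+\nabla\tilde h(x)=\eta\kappa(\nabla\Psi(x)+\Omega x).$$

Suppose that $\Gamma(\nabla\Psi+\Omega;x)\ge1/C_0$, the maximum being attained at $x'$. Testing $\gamma(Ux)$ at $U(x+\rho(x'-x))$ with $\rho=\eta\kappa/(2C_0)$ gives

$$\gamma(Ux)\ge\Lambda\Big(\frac{\rho\eta\kappa}{C_0}-\rho^2\Big)=\Lambda\rho^2>\varepsilon. \tag{6}$$

So every $\varepsilon$-solution yields a point as in condition (b) of Theorem 1.

*Step 3. The queries.* A proximal query asks for the minimizer $x^1$ on $D$ of $F+\eta\kappa\Psi$. Here $F$ is the sum of $\frac12\langle Mx,x\rangle$ and a convex function, and is known. If $x^0$ minimizes $F$ on $D$, then

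$$\tfrac14|x^1-x^0|^2\le F(x^1)-F(x^0)\le\eta\kappa\,[\Psi(x^0)-\Psi(x^1)]\le\eta C_0|x^1-x^0|. \tag{7}$$

Thus $|x^1-x^0|<\frac18$, and one query of type (a) at $x^0$ determines $x^1$ and $h(Ux^1)$.

*Step 4. The count.* Put $\omega_i=\max\{1,\lambda_i/\delta\}^{1/2}$. By Theorem 1, and since $a_1\le8\delta^{-1/2}$ and $Q\ge1$,

$$Q(A,\varepsilon)\ge C^{-1}\delta^{3/2}\prod_{j\ge5}\omega_{i(j)}.$$

This also holds if $N\le4$, for then the product is $1$. The $\omega_i$ are nonincreasing, lie in $[1,\delta^{-1/2}]$, and have product $V(\delta)$. From $i(j)\le2j+3$ and from $i(j)\le j+r+4$ we obtain, respectively,

$$\prod_{j\ge5}\omega_{i(j)}\ge\Big(\prod_{i\ge13}\omega_i\Big)^{1/2}\ge\delta^3V(\delta)^{1/2},\qquad\prod_{j\ge5}\omega_{i(j)}\ge\prod_{i\ge r+9}\omega_i\ge\delta^{4+r/2}V(\delta).$$

The theorem follows. ∎

Frasca and Villani [9] showed that a continuous affine operator on a ball of an infinite-dimensional Hilbert space can give an unsolvable variational inequality. Ernst and Théra [6] proved that a bounded linear operator on a Hilbert space gives solvable inequalities on all bounded closed convex sets, for all right-hand sides, only if it is pseudomonotone in the sense of Brezis. Theorem 2 is a quantitative converse of this kind in finite dimensions, where solutions always exist. As in [6], the operator is prescribed and only the convex data are constructed.

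We next give the upper bounds.

**THEOREM 3.** *The following bounds are achieved by deterministic algorithms:*

(i) $Q(A,\varepsilon)\le C\varepsilon^{-1}V(\varepsilon/72)$;

(ii) $Q(A,\varepsilon)\le C\varepsilon^{-2}$ *if* $\varepsilon\ge2\kappa$;

(iii) $Q(A,\varepsilon)\le C\varepsilon^{-1}$ *if $A_s\le-\lambda I$ for some $\lambda>0$ and $\varepsilon\ge\kappa^2/\lambda$.*

*Proof.* (i) Put $\rho^2=\varepsilon/8$, and let $F$ be the span of the eigenvectors with $\lambda_i>\rho^2$. By comparison of volumes, a maximal $\rho$-separated subset of the ellipsoid $P^{1/2}(B\cap F)$ has at most

$$\prod_{\lambda_i>\rho^2}\frac{3\sqrt{\lambda_i}}\rho\le V(\varepsilon/72)$$

points. Let $\mathcal N\subset B\cap F$ be its preimage. For every $y\in B$ there is $c\in\mathcal N$ with $|y-c|_P^2\le2\rho^2=\varepsilon/4$.

Apply Lemma 1 with $\eta=\varepsilon/2$ to every $c\in\mathcal N$. By Theorem A, some $c$ gives $g\le\varepsilon$, and the corresponding $\bar y$ is an $\varepsilon$-solution.

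(ii) Let $\Phi(y)=\frac12\langle A_sy,y\rangle+h(y)$ and $y_1=\operatorname{prox}_h(0)$. By (2), $\Phi(y_1)-\min\Phi\le\frac32$. Put $y_{j+1}=\operatorname{prox}_h(y_j-A_sy_j)$ and $\Delta_j=y_{j+1}-y_j$. The vector $-\Delta_j-A_sy_j$ is a subgradient of $h$ at $y_{j+1}$. This gives

$$\Phi(y_{j+1})\le\Phi(y_j)-\tfrac12|\Delta_j|^2,\qquad\gamma(y_{j+1})\le4|\Delta_j|+\kappa.$$

Within $C\varepsilon^{-2}$ steps we reach $|\Delta_j|\le\varepsilon/8$.

(iii) Start from the same $y_1$. By (2), choose $y_{j+1}$ so that

$$g_j:=\langle Ay_j,y_j-y_{j+1}\rangle+h(y_j)-h(y_{j+1})\ge\gamma(y_j)-\varepsilon/8.$$

Output $y_j$ if $g_j\le7\varepsilon/8$. Otherwise

$$\Phi(y_{j+1})-\Phi(y_j)\le-g_j+\kappa|\Delta_j|-\tfrac\lambda2|\Delta_j|^2\le-g_j+\frac{\kappa^2}{2\lambda}\le-\frac{3\varepsilon}8,$$

which can happen at most $4/\varepsilon$ times. ∎

The methods in Theorem 3 are known. A net in the negative eigenspace was used by Vavasis [16] for indefinite quadratic programming, and a related grid search by Kannan and Theobald [12] for games of fixed rank. Parts (ii) and (iii) are the usual proximal and conditional gradient arguments; the latter method is due to Frank and Wolfe [8]. Theorem 2 shows that for nonsymmetric $A$ the cost of the net cannot be avoided, apart from the square root and the other losses displayed in (1).

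The square root is not a defect of the proof. A strong rotation permits a faster search.

**THEOREM 4.** *Let $n$ be even and $A=\kappa(J-\theta I)$, where $J$ is skew and orthogonal, $\kappa>0$, $0<\theta\le\frac12$, and $\|A\|\le1$. Then there is a constant $C(A)$ such that*

$$Q(A,\varepsilon)\le C(A)\,\varepsilon^{-1-\frac n4\left(1+\frac6{\log(1/\theta)}\right)}.$$

*Proof.* Put $\lambda=\kappa\theta$, so that $P=\lambda I$. To *test* a point $c$ at level $j$, apply Lemma 1 with $\eta=\lambda\theta^{2j}$, and *accept* $c$ if $g\le2\lambda\theta^{2j}$. If $|c-y^*|\le\theta^j$, then $c$ is accepted. If $c$ is accepted, its associated point $\bar y$ satisfies $\gamma(\bar y)\le2\lambda\theta^{2j}$ and $|\bar y-c|\le2\theta^j$.

Test $0$ at level $0$. For each $c$ accepted at level $j$, test at level $j+1$ the points of a maximal $\theta^{j+1}$-separated subset of $c+\theta^jB$. Call these points the children of $c$; there are at most $(3/\theta)^n$ of them. By induction, at each level $j$ some accepted point lies within $\theta^j$ of $y^*$.

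We claim that at most $(224/\theta)^{n/2}$ children of $c$ are accepted. Put $R=\theta^j$. The points associated with the accepted children lie in $c+2RB$ and have $\gamma\le\lambda R^2$. For any three of them, with indices modulo $3$, the terms in $h$ cancel and give

$$3\lambda R^2\ge\sum_{i=0}^2\langle Ay_i,y_i-y_{i+1}\rangle=-\frac\lambda2\sum_{i=0}^2|y_i-y_{i+1}|^2-\kappa\langle J(y_1-y_0),y_2-y_0\rangle.$$

Exchanging $y_1$ and $y_2$, we conclude that $|\langle J(y_1-y_0),y_2-y_0\rangle|\le27\theta R^2$.

Fix one associated point $y_0$. Let $K_0\subset4B$ be the convex hull of the vectors $\pm(y-y_0)/R$, where $y$ runs over the associated points, and let $K=K_0+3\theta B$. For $x,x'\in K$ we have

$$|\langle Jx,x'\rangle|\le27\theta+24\theta+9\theta^2\le56\theta .$$

Thus $JK\subset56\theta K^\circ$, and Theorem C gives $\operatorname{vol}K\le(56\theta)^{n/2}\operatorname{vol}B$. For the accepted children $c'$, the open balls of radius $\theta/2$ about $(c'-y_0)/R$ are disjoint and lie in $K$. This proves the claim.

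Stop at the first level $j$ with $2\lambda\theta^{2j}\le\varepsilon$. Any point accepted there yields an $\varepsilon$-solution, and $\theta^j\ge\theta\sqrt\varepsilon$. There have been at most $C(A)(224/\theta)^{jn/2}$ tests, each using at most $C(A)/\varepsilon$ queries. Since $\log224<6$, the bound follows. ∎

**COROLLARY.** (i) *If $A$ is nonsymmetric, there is $C(A)>0$ such that for all $\varepsilon\in(0,1]$*

$$C(A)^{-1}(1/\varepsilon)^{\max\{k/4,\,(k-r)/2\}-6}\le Q(A,\varepsilon)\le C(A)\,(1/\varepsilon)^{k/2+1}.$$

(ii) *Let $\mathcal A$ be a class of square matrices of norm at most one. Then $Q(A,\varepsilon)$ is bounded on $\mathcal A$ by one polynomial in $n$ and $1/\varepsilon$ if and only if $k$ is bounded on the nonsymmetric members of $\mathcal A$.*

(iii) *If $A_s\le-\frac12I$, then $Q(A,\varepsilon)\le C/\varepsilon$ for $\varepsilon\ge2\kappa^2$, while $Q(A,\varepsilon)\ge2^{n/2}/C$ for $\varepsilon\le\kappa^2/(8C_1)$.*

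*Proof.* For small $\delta$, $V(\delta)$ is a constant multiple of $\delta^{-k/2}$. So (i) follows from Theorems 2 and 3(i).

In (ii), the degree of the polynomial is at least $k/4-6$ for each nonsymmetric member, by (i). The converse follows from Theorem 3(i) and (ii), because $V(\delta)\le\delta^{-k/2}$.

For (iii), use Theorem 3(iii), and Theorem 2 with $\delta=\frac18$, for which $V(\delta)\ge2^n$. Here we also use that $Q$ is nonincreasing in $\varepsilon$. ∎

Both ends of the range in (i) occur up to an additive constant. If $r=1$, the exponent is at least $k/2-7$. For the matrices of Theorem 4 with $\theta\le e^{-2n}$ we have $k=n$, and the exponent is at most $k/4+2$. Part (iii) shows that the factor $\kappa^2$ in Theorem 2 cannot be replaced by a smaller power of $\kappa$.

## 5. QUASI-VARIATIONAL INEQUALITIES

We now let the constraint set depend on the unknown, as in [5, Sect. 5]. A translation along one line can then take the place of the skew part.

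**THEOREM 5.** *Let $A$ be symmetric and $\delta:=C_1\varepsilon\le1$. There are a compact convex set $X\subset B$ and a map $S(y)=X_0+\langle b,y\rangle d$ from $X$ to its nonempty compact convex subsets with the following property. Suppose that a randomized algorithm, which knows $A$, $X$ and $S$ and makes at most $q$ proximal queries, finds for every continuous convex $h:X\to\mathbb R$, with probability at least $2/3$, a point $y$ such that*

(i) *$y\in S(y)$, and*

(ii) *$\langle Ay,y-x\rangle\le h(x)-h(y)+\varepsilon$ for all $x\in S(y)$.*

*Then $q+1\ge C^{-1}\delta^4V(\delta)$.*

*Proof.* Let $N+1$ of the $\lambda_i$ exceed $\delta$. If $N<5$, then $\delta^4V(\delta)\le1$ and there is nothing to prove. Otherwise take $\eta$ and $\Lambda$ as in Theorem 2. Choose orthogonal eigenvectors $d_0,\dots,d_N$ for $-\lambda_1,\dots,-\lambda_{N+1}$, scaled so that $\langle Ad_j,d_j\rangle=-\Lambda$. In Theorem 1 take $m=N-4$ and $a_i=8(\lambda_{i+5}/\delta)^{1/2}$. Put

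$$Ux=\sum_{j=1}^Nx_jd_j,\qquad d=d_0+d_1,\qquad X_0=U(D),\qquad X=X_0+[0,2\eta]\,d.$$

As before, $X\subset B$. Since $d$ is not in the range of $U$, we may choose $b$ with $\langle b,Ux+\xi d\rangle=2\eta x_2$ and define

$$h(Ux+\xi d)=\Lambda\tilde h(x),\qquad\tilde h(x)=\tfrac12|x|^2+\eta\,(\Psi(x)+x_1x_2).$$

The Hessian of $\tilde h$ again lies between $\frac12I$ and $2I$.

The points satisfying (i) are $y=Ux+2\eta x_2d$ with $x\in D$. For $y'=Ux'+2\eta x_2d\in S(y)$ we have

$$\langle Ay,y-y'\rangle=\Lambda\langle-x-2\eta x_2e_1,\ x-x'\rangle,$$

and

$$-x-2\eta x_2e_1+\nabla\tilde h(x)=\eta(\nabla\Psi(x)+\Omega x).$$

The computation (6), with $1$ in place of $\kappa$, shows that (ii) implies $\Gamma(\nabla\Psi+\Omega;x)<1/C_0$.

In a proximal query, minimize first over $\xi$. This leaves $\Lambda\tilde h$ plus a known convex function of $x$, and the optimal $\xi$ is a known function of $x$. The estimate (7), with $C_0+2$ in place of $C_0$, shows that one query of type (a) suffices. Theorem 1 now gives

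$$q+1\ge C^{-1}\delta^{3/2}\prod_{i=6}^{N+1}(\lambda_i/\delta)^{1/2}\ge C^{-1}\delta^4V(\delta).\qquad∎$$

*Remark 1.* The proof of Theorem 2 covers a stronger oracle. A query may name any lower semi-continuous convex function $f$ with values in $\mathbb R\cup\{+\infty\}$ which is finite somewhere on $X$, and receive the minimizer of $h+f$ together with the germ of $h$ there. The set $X$ may also be revealed in advance. So the lower bound persists when values, derivatives and exact linear minimization are available.

*Remark 2.* All our bounds count queries, not arithmetic operations. When $W$ has large rank, we have not determined the exponent of $Q(A,\varepsilon)$ for each individual $A$ within the range given by the Corollary.

*Remark 3.* The problems in Theorem 5 have exact solutions by the theorems of Berge and Kakutani, since $S$ and $h$ are continuous. We have not used [5, Theorem 6], which assumes only that $S$ is upper semi-continuous and fails as stated. Take $X=[0,1]$, $T\equiv\{1\}$, $h\equiv0$, $S(y)=\{1\}$ for $y<1$, and $S(1)=[0,1]$. The only fixed point is $y=1$, and the inequality fails there at $x=0$.
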